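# A converse comparison theorem for PX-DA algorithms with state-dependent working priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi and Hobert (2016) proved that the Haar PX-DA algorithm is at least as good as every PX-DA algorithm with a proper working prior, even a prior that depends on the state of the chain. We study when this comparison is sharp in operator norm. Suppose that the group is amenable and that Haar PX-DA satisfies a condition we call tameness, which holds whenever its Markov operator is compact. We show that this operator is then a norm limit of PX-DA operators with state-dependent priors. For noncompact groups and targets with infinite support, both hypotheses are necessary in the following sense: if either fails, the same Haar PX-DA chain arises from a model that admits no such approximation. State dependence is also needed. In the same setting, every Haar PX-DA chain, even an independent sampler, arises from a model in which no state-free proper prior gives a geometrically ergodic chain. Finally, for every noncompact group, there are models in which Haar PX-DA has arbitrarily small norm while every PX-DA algorithm with a proper prior has norm one.

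**MSC 2010 subject classifications:** Primary 60J22; secondary 62F15, 43A07.

**Keywords and phrases:** Data augmentation algorithm, parameter expansion, working prior, operator norm, compact operator, geometric ergodicity.

## 1. Introduction

Let $f_X$ be a target density on $\mathsf X$, and let $(X,Y)$ have a joint density $f(x,y)$ whose $x$-marginal is $f_X$. The data augmentation (DA) algorithm of Tanner and Wong (1987) alternates between the two conditional distributions of this pair. Its convergence rate is the norm of its Markov operator $K$ on mean-zero functions.

When a group $G$ acts on the space of the latent variable, many other DA algorithms are available. Choose a *working prior*, that is, a probability measure $\nu(x,\cdot)$ on $G$ for each $x$. Draw $\Gamma\sim\nu(X,\cdot)$ and use $\Gamma^{-1}Y$ in place of $Y$. This is the PX-DA algorithm of Liu and Wu (1999), which is closely related to the marginal augmentation of Meng and van Dyk (1999). We write $K_\nu$ for its operator and call $\nu$ *state-free* if it does not depend on $x$. The Haar PX-DA algorithm, with operator $K^*$, instead moves $Y$ within its orbit by a step built from Haar measure.

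Liu and Wu (1999) obtained $\|K^*\|\le\|K_\nu\|$ for Euclidean spaces and unimodular groups. Hobert and Marchev (2008) (hereafter, H&M) treated general spaces and groups and also ordered the asymptotic variances, but only for state-free priors. Choi and Hobert (2016, Proposition 3.1) (hereafter, C&H) removed that restriction. In a related direction, Khare and Hobert (2011) showed that, for trace-class $K$ and outside a degenerate case, at least one eigenvalue of $K^*$ is strictly below the corresponding eigenvalue of $K$. See Roy, Khare and Hobert (2024) for a survey.

These results do not say how close the best PX-DA algorithm comes to Haar PX-DA. The latter is usually viewed as the limit of PX-DA under increasingly diffuse state-free priors. This suggests that there is no gap, and that the larger class considered by C&H adds nothing. For convergence rates, both suggestions are false.

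Our main result concerns the property

$$\inf_\nu\|K_\nu-K^*\|=0, \tag{1.1}$$

where $\nu$ ranges over all working priors. When $\|K^*\|<1$, (1.1) provides a single proper prior that nearly matches Haar PX-DA in convergence rate and in the asymptotic variance of every function at once.

Haar PX-DA is itself a DA algorithm, with latent variable $Z$, say. We call it *tame* if $\mathsf X$ can be exhausted, up to a null set, by sets $F$ for which the operator

$$h\mapsto 1_F(X)\,\mathrm E[h(X)\mid Z]$$

is compact. This is strictly weaker than compactness of $K^*$. Theorem 2.1 shows that (1.1) holds whenever $G$ is amenable and Haar PX-DA is tame. Location and scale groups are amenable, and nothing is assumed about the convergence of the original DA chain.

We then prove matching lower bounds. Fix a noncompact group and a pair $(X,Z)$ in which $X$ has infinite support, and consider all models whose Haar PX-DA algorithm is based on an equivalent pair.

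- Property (1.1) holds in all of these models if and only if $G$ is amenable and the pair is tame (Theorem 4.1).
- In at least one of them, $\|K_\nu\|=1$ for every state-free $\nu$ (Theorem 3.1).

In particular, for every noncompact amenable group there is a model in which

$$\|K^*\|=\inf_\nu\|K_\nu\|=0,\qquad \inf_{\nu\text{ state-free}}\|K_\nu\|=1 .$$

So the class of algorithms covered by C&H can improve on the class covered by H&M by the largest possible amount. This already happens in a normal regression model with a Cauchy slope. Without tameness, $\|K^*\|$ can be arbitrarily small while $\|K_\nu\|=1$ for all $\nu$.

Approximating Haar measure by proper priors on an amenable group is a classical idea; see Stone (1970) and Bondar and Milnes (1981). That theory controls posterior distributions in probability. The operator norm also sees arbitrarily rare states, and this is why state dependence and tameness enter. Our prior changes slowly across a rapidly growing sequence of sets, a device modeled on quasicentral approximate units (Arveson, 1977).

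Section 2 contains background, the main result and the Cauchy example. The lower bounds are proved in Section 3, and Section 4 combines them with the main result.

## 2. A converse comparison theorem

### 2.1. Background

All state spaces are Borel subsets of complete separable metric spaces, densities are taken with respect to $\sigma$-finite measures, and conditional distributions are regular. We regard $L^2(f_X)$ as a subspace of the square-integrable random variables, and $L^2_0(f_X)$ denotes its mean-zero part.

For a random element $U$, put $T_Uh=\mathrm E[h(X)\mid U]$. The DA operator $K_U$ with latent variable $U$ is the self-adjoint operator determined by

$$\langle h,K_Uh\rangle=\|T_Uh\|^2$$

(Liu, Wong and Kong, 1994). The norm $\|K_U\|$ is taken on $L^2_0(f_X)$. A Harris ergodic DA chain is geometrically ergodic exactly when this norm is less than one (Roberts and Rosenthal, 1997). A difference of two DA operators annihilates constants, so it has the same norm on $L^2(f_X)$ and $L^2_0(f_X)$.

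We need two elementary facts. If $U$ is a function of $V$, then

$$\langle h,(K_V-K_U)h\rangle=\|T_Vh-T_Uh\|^2\ge0. \tag{2.1}$$

If $p=\mathrm P(X\in E)>0$ and $D$ is an event of positive probability determined by $U$, then

$$\|K_U\|\ \ge\ \frac{\|T_U1_E\|^2}{p}-p\ \ge\ \frac{\mathrm P(X\in E,\,D)^2}{p\,\mathrm P(D)}-p. \tag{2.2}$$

The first inequality comes from the test function $1_E-p$, and the second from the Cauchy–Schwarz inequality.

We use the group structure of H&M and C&H. Let $G$ be a locally compact, second countable group with identity $e$, left-Haar measure $\varrho$ and modular function $\Delta$. It acts continuously on $\mathsf Y$. There is a positive function $j$ with $j(g^{-1},y)=1/j(g,y)$, $j(g_1g_2,y)=j(g_1,g_2y)j(g_2,y)$ and

$$\int_{\mathsf Y}\psi(gy)j(g,y)\,\mu_Y(dy)=\int_{\mathsf Y}\psi(y)\,\mu_Y(dy)$$

for integrable $\psi$. We assume that $m(y)=\int_G f_Y(gy)j(g,y)\varrho(dg)$ is positive and finite for all $y$. A *model* is a joint density $f$ together with such an action.

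Both algorithms can be described on one probability space. Given $(X,Y)\sim f$, draw independently $\Gamma\sim\nu(X,\cdot)$ and $A$ with $\varrho$-density $g\mapsto f_Y(gY)j(g,Y)/m(Y)$. Put

$$\tilde Y=\Gamma^{-1}Y,\qquad Z=AY .$$

The pair $(X,\tilde Y)$ has density $\int_G f(x,gy)j(g,y)\nu(x,dg)$, so $K_\nu=K_{\tilde Y}$. H&M show that the kernel $R$ of the move $Y\to Z$ is reversible with respect to $f_Y$. They also show that Haar PX-DA is the DA algorithm based on the density

$$f_Y(z)\int_{\mathsf Y}f_{X|Y}(x\mid y)R(z,dy)$$

(see C&H, Section 3.2). By reversibility this is the density of $(X,Z)$, so $K^*=K_Z$.

In operator form, the comparison of C&H is

$$K^*\le K_\nu\quad\text{for every }\nu. \tag{2.3}$$

Here is a short verification that needs no regularity conditions on $\nu$. For bounded $h$, let $\psi(y)=\mathrm E[h(X)\mid Y=y]$. Reversibility gives $T_Zh=(R\psi)(Z)$, where

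$$(R\psi)(y)=\frac1{m(y)}\int_G\psi(gy)f_Y(gy)j(g,y)\varrho(dg).$$

Replacing $y$ by $g'y$ multiplies both the integral and $m(y)$ by $\Delta(g'^{-1})/j(g',y)$. Thus $R\psi$ is constant on orbits, and $T_Zh=(R\psi)(\tilde Y)$. It follows that $\|T_Zh\|^2=\langle T_{\tilde Y}h,T_Zh\rangle\le\|T_{\tilde Y}h\|\,\|T_Zh\|$, which gives (2.3).

Throughout, $G_1\subset G_2\subset\cdots$ are compact symmetric neighborhoods of $e$ with union $G$. We use two standard facts about amenability.

**(A1)** If $G$ is amenable, $C\ni e$ is compact and $\eta\in(0,1)$, then there is a compact $U$ with $\varrho(U)\ge(1-\eta)\varrho(CU)>0$ (Emerson and Greenleaf, 1967). After a right translation, we may assume that $e\in U$.

**(A2)** For a probability measure $\mu$ on $G$, define $\lambda(\mu)$ on $L^2(\varrho)$ by $(\lambda(\mu)\phi)(w)=\int\phi(s^{-1}w)\mu(ds)$. If $G$ is not amenable, then $\|\lambda(\mu)\|<1$ for some $\mu$ (Kesten, 1959, for countable groups; see Berg and Christensen, 1974, for the general case). Convolution powers of $\mu$ make this norm arbitrarily small.

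### 2.2. Tame schemes

A *scheme* is a pair $(X,Z)$ that has a joint density, with $X\sim f_X$. The pair $(X,AY)$ above is the *Haar scheme* of the model. An *exhaustion* is an increasing sequence of Borel sets whose union has $f_X$-probability one. Write $T=T_Z$, let $M_F$ denote multiplication by $1_F(X)$, and let $\|\cdot\|_{\rm ess}$ denote distance to the compact operators.

**Definition 2.1.** A scheme is *tame* if there is an exhaustion $\{F_n\}$ such that every $M_{F_n}T$ is compact. Its *defect* is

$$\kappa=\inf_{\{F_n\}}\ \sup_n\|M_{F_n}T\|_{\rm ess}^2,$$

where the infimum is over all exhaustions.

Let $L(x,z)$ be the density of $(X,Z)$ with respect to the product of its marginals, and put $\tau(z)=\int L(x,z)^2f_X(x)\mu_X(dx)$.

**Lemma 2.1.** *A scheme is tame if and only if $\kappa=0$. It is tame if $K_Z$ is compact, and also if $\mathrm E[\tau(Z)\mid X]<\infty$ almost surely.*

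*Proof.* Tameness clearly implies $\kappa=0$. If $\kappa=0$, choose sets $F_k'$ of probability at least $1-2^{-k}$ with $\|M_{F'_k}T\|_{\rm ess}\le1/k$. The sets $F_n=\bigcap_{k\ge n}F_k'$ form an exhaustion, and $\|M_{F_n}T\|_{\rm ess}\le1/k$ for all $k\ge n$. Hence the scheme is tame.

If $K_Z$ is compact, then so is $T$, and we take $F_n=\mathsf X$. For the last claim, the squared Hilbert–Schmidt norm of $M_FT$ is $\mathrm E[1_F(X)\tau(Z)]$. This is finite for $F=\{x:\mathrm E[\tau(Z)\mid X=x]\le n\}$. □

The usual trace-class condition is $\mathrm E\,\tau(Z)<\infty$. The last condition in Lemma 2.1 asks only for a finite conditional expectation.

The order of the factors in $M_FT$ matters, because the opposite order imposes no restriction. Part (b) of the next lemma is an instance of the almost compactness of integral operators (Schachermayer and Weis, 1981).

**Lemma 2.2.** *Every scheme has an exhaustion $\{F_n\}$ such that, for each $n$,*

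*(a) $\sup_{x\in F_n}\mathrm P(Z\in B\mid X=x)\to0$ as $\mathrm P(Z\in B)\to0$, and*

*(b) $TM_{F_n}$ is compact.*

*Proof.* By Egorov's theorem, there is an exhaustion such that

$$\epsilon_n(t)=\sup_{x\in F_n}\mathrm P\big(L(X,Z)>t\mid X=x\big)\to0\quad\text{as }t\to\infty$$

for each $n$. For $x\in F_n$ we have $\mathrm P(Z\in B\mid X=x)\le t\,\mathrm P(Z\in B)+\epsilon_n(t)$, which proves (a). The operator

$$h\mapsto\mathrm E\big[h(X)1_{F_n}(X)1\{L(X,Z)\le t\}\mid Z\big]$$

has a bounded kernel with respect to a probability measure, so it is compact. Its distance from $TM_{F_n}$ is at most $\epsilon_n(t)^{1/2}$, which proves (b). □

### 2.3. The main result

**Theorem 2.1.** *Suppose that $G$ is amenable and that the Haar scheme of the model is tame. For every $\epsilon>0$ there is a working prior $\nu(x,\cdot)$, with a bounded and strictly positive $\varrho$-density, such that*

$$K^*\le K_\nu\le K^*+\epsilon I .$$

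*Proof.* Fix $\eta\in(0,1/4]$, and put $\theta=1-\eta$ and $T=T_Z$.

*Step 1: a rapidly growing exhaustion.* There is an exhaustion $\{F'_l\}$ such that, for every $l$, the operator $M_{F'_l}T$ is compact, Lemma 2.2(a) holds, and

$$\lim_{k\to\infty}\ \sup_{x\in F'_l}\mathrm P(A\notin G_k\mid X=x)=0. \tag{2.4}$$

Indeed, each property holds for some exhaustion, the last by Egorov's theorem. Each is inherited by subsets, so we may intersect the three exhaustions.

For indices $l_1<l_2<\cdots$, write $F_n=F'_{l_n}$ and $C_n=G_{l_n}$, and define

$$B_n=\{z:\mathrm P(X\in F_n\mid Z=z)>\eta\},$$

$$B'_n=\{z:\mathrm P(X\in F_n,\ A\in C_n\mid Z=z)\ge1-\eta\}.$$

Both sequences increase, and $B_n'\subset B_n$. We choose the indices inductively so that, for every $n\ge1$,

$$\sup_{x\in F_n}\mathrm P\big(Z\notin B'_{n+1}\text{ or }A\notin C_{n+1}\mid X=x\big)\le\eta, \tag{2.5}$$

$$\big\|1_{B_n}(Z)\,T\,M_{F_{n+1}^c}\big\|\le\eta\,2^{-n}\theta^{n+2}. \tag{2.6}$$

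To see that this is possible, fix $l_n$ and let $l_{n+1}\to\infty$. Markov's inequality gives $\mathrm P(Z\notin B'_{n+1})\to0$. Hence the left side of (2.5) tends to zero, by Lemma 2.2(a) and (2.4). Next, conditioning on $Z$ gives

$$\|1_{B_n}(Z)Th\|^2\le\eta^{-1}\|M_{F_n}Th\|^2 .$$

The operator $M_{F_n}T$ is compact, and the orthogonal projections $M_{F_{n+1}^c}$ tend strongly to zero. Therefore $\|M_{F_n}TM_{F_{n+1}^c}\|\to0$, and the left side of (2.6) tends to zero as well.

*Step 2: the prior.* By (A1), choose compact sets $U_n\ni e$ such that $D_n=C_nU_n$ satisfies $\varrho(U_n)\ge(1-\eta)\varrho(D_n)$. Since $C_n$ is symmetric,

$$U_n\subset aD_n\quad\text{for all }a\in C_n. \tag{2.7}$$

Let $i(x)=\min\{n:x\in F_n\}$, with $i(x)=1$ on the null set where there is no such $n$. Define

$$\nu(x,dg)=\sum_{n\ge i(x)}\eta\,\theta^{\,n-i(x)}\,\frac{1_{D_n}(g)}{\varrho(D_n)}\,\varrho(dg).$$

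Because $D_n\supset C_n$, this density is strictly positive and at most $1/\varrho(C_1)$.

Let $N$ be the index of the mixture component from which $\Gamma$ is drawn. Put $W=A\Gamma$ and $V=(Z,N,W)$. Then $\tilde Y=W^{-1}Z$ is a function of $V$, so (2.1) and (2.3) give

$$K^*\le K_\nu\le K_V. \tag{2.8}$$

Given $(X,Z,A)$, the pair $(N,W)$ has density

$$q(n,w)=\eta\,\theta^{\,n-i(X)}\,1_{F_n}(X)\,\frac{1\{w\in AD_n\}}{\varrho(D_n)}$$

with respect to the product of counting measure and $\varrho$.

*Step 3: an event that is likely from every state.* Let

$$\Omega=\{Z\in B'_N,\ A\in C_N,\ W\in U_N\}.$$

Given $X$, the event $N=i(X)$ has probability $\eta$. By (2.5), the probability that $N>i(X)$ and one of the first two requirements fails is at most $\eta$. When $A\in C_N$, (2.7) shows that the third requirement fails with conditional probability at most $\eta$. Thus $\mathrm P(\Omega^c\mid X)\le3\eta$. For any $h$ with $\|h\|=1$, it follows that

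$$\big\|\mathrm E[h(X)1_{\Omega^c}\mid V]\big\|\le\sqrt{3\eta}. \tag{2.9}$$

*Step 4: the contribution of $\Omega$.* The conditional expectation $\mathrm E[h(X)1_\Omega\mid V=(z,n,w)]$ vanishes unless $z\in B'_n$ and $w\in U_n$, so consider such a point. Write $\mathrm E_z$ and $\mathrm P_z$ for conditioning on $Z=z$. Put $b(z)=\inf\{k:z\in B_k\}$, which is at most $n$ here, and

$$\omega=\theta^{\,b(z)-i(X)}\,1\{X\in F_n,\ A\in C_n\}.$$

By (2.7), $q(n,w)1_{C_n}(A)$ equals $\omega$ times a positive factor that depends only on $(z,n)$. Bayes' formula and the inequality $q\ge q1_{C_n}(A)$ now give

$$\big|\mathrm E[h(X)1_\Omega\mid V=(z,n,w)]\big|=\frac{\big|\mathrm E_z[h(X)1_{C_n}(A)q(n,w)]\big|}{\mathrm E_z\,q(n,w)}\le\frac{|\mathrm E_z[h(X)\omega]|}{\mathrm E_z\,\omega}. \tag{2.10}$$

Let $J=\{X\in F_n,\ A\in C_n,\ i(X)\ge b(z)\}$. The minimality of $b(z)$ gives $\mathrm P_z(i(X)<b(z))\le\eta$. Since $z\in B'_n$, we obtain $\mathrm P_z(J^c)\le2\eta$. On $J$ we have $\omega\ge1$, and off $J$ we have $0\le\omega\le1$. Hence $\mathrm E_z\omega\ge1-2\eta$. Using $\theta^{-1}-1\le2\eta$, we also have

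$$|\omega-1|\le1_{J^c}+2\eta+\theta^{-i(X)}1\{i(X)\ge b(z)+2\}.$$

Insert these bounds in (2.10), and apply the Cauchy–Schwarz inequality to the first two terms. Almost surely,

$$\big|\mathrm E[h(X)1_\Omega\mid V]\big|\le\frac{|Th|+(\sqrt{2\eta}+2\eta)\,\mathrm E[h(X)^2\mid Z]^{1/2}+r(Z)}{1-2\eta}, \tag{2.11}$$

where

$$r(Z)=\sum_{k\ge1}\theta^{-k-2}\,1_{B_k}(Z)\,\mathrm E\big[|h(X)|\,1\{i(X)=k+2\}\mid Z\big].$$

Since $i(x)=k+2$ implies $x\notin F_{k+1}$, (2.6) gives $\|r(Z)\|\le\eta$. Combining (2.9) and (2.11),

$$\|T_Vh\|\le\sqrt{3\eta}+\frac{\|Th\|+\sqrt{2\eta}+3\eta}{1-2\eta}\le\|Th\|+10\sqrt\eta .$$

Both $T$ and $T_V$ are contractions, so $K_V\le K^*+20\sqrt\eta\,I$. Choosing $\eta$ small and using (2.8) completes the proof. □

Both conclusions of C&H can now be reversed up to an arbitrarily small loss. Let $\sigma_h^2(K)$ denote the asymptotic variance of the ergodic average of $h$.

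**Corollary 2.1.** *Under the conditions of Theorem 2.1, suppose that $\|K^*\|<1$. For every $\epsilon>0$ there is a single working prior $\nu$ such that $\|K_\nu\|\le\|K^*\|+\epsilon$ and*

$$\sigma_h^2(K_\nu)\le(1+\epsilon)\,\sigma_h^2(K^*)\quad\text{for all }h\in L^2(f_X).$$

*Proof.* For mean-zero $h$ and a DA operator with $\|K\|<1$,

$$\sigma^2_h(K)=\langle h,(I+K)(I-K)^{-1}h\rangle\ge\|h\|^2.$$

The map $K\mapsto(I+K)(I-K)^{-1}$ is norm continuous at $K^*$, so Theorem 2.1 gives the result. □

**Remark 2.1.** C&H illustrate their comparison with Bayesian regression under Laplace errors. There $G=(0,\infty)$ is abelian, hence amenable, and $K^*$ is trace-class with norm less than one (Choi and Hobert, 2013). Corollary 2.1 therefore applies. The roughly fourfold difference in efficiency that C&H observe belongs to their particular prior, and no factor greater than one holds for all priors.

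**Remark 2.2.** The prior in Theorem 2.1 serves to locate the limit of the comparison. We do not claim that it is cheaper to use than the Haar step.

### 2.4. A toy example

Let $X$ be standard Cauchy, let $S$ and $\xi$ be standard bivariate normal, and assume that the three are independent. Take

$$Y=(H,S),\qquad H=XS+\xi .$$

Let $G=\mathbb R^2$ act by translating $H$. The Haar step redraws $H$ from its distribution given $S$. Its output is independent of $X$, so Haar PX-DA produces independent draws and $\|K^*\|=0$.

**Proposition 2.1.** *In this model, $\|K_\nu\|=1$ for every state-free $\nu$. On the other hand, $\|K_{\nu_\alpha}\|\to0$ as $\alpha\downarrow0$, where*

$$\nu_\alpha(x,dg)=\frac{\alpha}{2\pi}\,\frac{(1+x^2)^{\alpha/2}}{(1+x^2+|g|^2)^{1+\alpha/2}}\,dg .$$

*Proof.* The PX-DA latent variable is $(W,S)$, where $W=XS+\Theta$ and $\Theta=\xi-\Gamma$.

Suppose that $\nu$ is state-free, so that $\Theta$ is independent of $(X,S)$. Fix $c>0$, and let $D_t$ be the event that $|W-xS|<c$ for some $x>t$. With $p_t=\mathrm P(X>t)\sim1/(\pi t)$,

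$$\mathrm P(X>t,\,D_t)\ge p_t\,\mathrm P(|\Theta|<c).$$

For $u>0$, we have $\mathrm P(D_t\mid X=t-u)=\gamma(u)$, where

$$\gamma(u)=\mathrm P(|\Theta-vS|<c\text{ for some }v>u).$$

The last event requires $|S|<(|\Theta|+c)/u$. If $|\Theta|>c$, it also requires the angle between $S$ and $\Theta$ to be at most $\arcsin(c/|\Theta|)$. Whatever the value of $\Theta$, the permitted directions have probability at most $2c/(|\Theta|+c)$. The length and direction of $S$ are independent, and $\mathrm P(|S|<a)\le\min(1,a^2)$. By dominated convergence,

$$u\,\gamma(u)\le2c\;\mathrm E\min\Big\{\frac{u}{|\Theta|+c},\frac{|\Theta|+c}{u}\Big\}\to0\quad\text{as }u\to\infty .$$

Splitting at $X=t/2$ gives

$$\mathrm P(X\le t,\,D_t)\le\sup_{u\ge t/2}\gamma(u)+\frac4{\pi t^2}\int_0^{t/2}\gamma(u)\,du=o(1/t).$$

Thus $\mathrm P(D_t)\le(1+o(1))p_t$, and (2.2) yields $\|K_\nu\|\ge\mathrm P(|\Theta|<c)^2$. Letting $c\to\infty$ proves the first claim.

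Now take $\nu=\nu_\alpha$ with $\alpha\le1/2$. For $w\neq0$, the density of $X$ given $(W,S)=(w,s)$ is proportional to $f_X(x)\Lambda(x)$, where

$$\Lambda(x)=(1+x^2)^{\alpha/2}\;\mathrm E\bigg[\Big(\frac{|w|^2}{1+x^2+|w-xs-\xi|^2}\Big)^{1+\alpha/2}\bigg].$$

By the triangle and Cauchy–Schwarz inequalities, the fraction is at most $1+|s|^2+|\xi|^2$. For fixed $s$, it follows that $\Lambda$ is bounded by a multiple of $(1+x^2)^{1/4}$, which is integrable under $f_X$. It also follows that $\Lambda(x)\to1$ as $\alpha\to0$ and $|w|\to\infty$.

Let $\epsilon(s,M)$ be the supremum, over $\alpha\le1/M$ and $|w|\ge M$, of the $L^1$ distance between this conditional density and $f_X$. By dominated convergence, $\epsilon(s,M)\to0$ as $M\to\infty$. The density of $\nu_\alpha$ is at most $\alpha/(2\pi)$, so $\mathrm P(|W|<M\mid X,S)\le\alpha M^2/2$. For $M\ge2$ and $\alpha\le1/M$, the transition density $k_\alpha$ therefore satisfies

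$$\sup_x\int|k_\alpha(x'\mid x)-f_X(x')|\,dx'\le\mathrm E\,\epsilon(S,M)+\alpha M^2 .$$

By reversibility and the Schur test, the left side is an upper bound for $\|K_{\nu_\alpha}\|$. Let $\alpha\to0$ and then $M\to\infty$. □

## 3. Bounding PX-DA away from Haar PX-DA

In this section we show that state dependence, tameness and amenability are all needed in Theorem 2.1. One construction serves for all three.

### 3.1. Constructing models with a prescribed Haar scheme

Call two schemes $(X,Z)$ and $(X,Z_0)$ *equivalent* if the random probability measures $\mathrm P(X\in\cdot\mid Z)$ and $\mathrm P(X\in\cdot\mid Z_0)$ have the same law. Since

$$\|M_FT_Zh\|^2=\mathrm E\big[\mathrm P(X\in F\mid Z)\,(\mathrm E[h(X)\mid Z])^2\big],$$

equivalent schemes have the same DA operator and the same defect. A model *realizes* a scheme if its Haar scheme is equivalent to it.

Let $(X,Z_0)$ be a scheme on $\mathsf X\times\mathsf Z$ in which $X$ has infinite support, and write $T=T_{Z_0}$. After deleting a set of probability zero, we may assume that the density $f_{Z_0}$ is positive and finite.

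Choose a Borel partition $E_1,E_2,\dots$ of $\mathsf X$ such that

$$p_n=\mathrm P(X\in E_n)>0\quad\text{and}\quad TM_{E_n}\text{ is compact},\qquad n\ge1 .$$

To obtain one, take any infinite partition into sets of positive probability, refine it by the exhaustion of Lemma 2.2, and absorb the null cells into $E_1$. Note that $p_n\to0$. Let $n(x)$ be the index of the cell containing $x$.

Let $\mu_1,\mu_2,\dots$ be probability measures on $G$, to be chosen below. Let $S=(S_n)$ have independent coordinates $S_n\sim\mu_n$, and let $\xi$ have a strictly positive $\varrho$-density. Take $S$, $\xi$ and $(X,Z_0)$ to be independent, and define

$$Y=(H,S,Z_0),\qquad H=(S_{n(X)}\,\xi)^{-1}. \tag{3.1}$$

Equip $\mathsf Y=G\times G^{\mathbb N}\times\mathsf Z$ with the measure $\varrho\times\prod_n\mu_n\times\mu_Z$. Translations and inversion preserve $\varrho$-null sets, so $(X,Y)$ has a joint density.

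Let $G$ act by left multiplication on $H$. Then $j\equiv1$, and $m(Y)=\Delta(H^{-1})f_{Z_0}(Z_0)$ is positive and finite. The Haar step replaces $H$ by a fresh draw from its distribution given $(S,Z_0)$. The law of $X$ given the output is therefore its law given $Z_0$. Thus (3.1) realizes $(X,Z_0)$, and $K^*=K_{Z_0}$.

For any working prior, the latent variable $\tilde Y$ carries the same information as $(W,S,Z_0)$, where

$$W=H^{-1}\Gamma=S_{n(X)}\Theta,\qquad\Theta=\xi\Gamma .$$

We will use three features of this representation. The sequence $S$ is independent of $(X,Z_0,\Theta)$. Given $X$, the variables $W$ and $Z_0$ are independent. Finally, the law of $\Theta$ given $X$ has a $\varrho$-density.

### 3.2. Three lower bounds

**Theorem 3.1.** *Let $G$ be noncompact, and let $(X,Z_0)$ be a scheme with defect $\kappa$ in which $X$ has infinite support. There is a model realizing this scheme such that*

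*(a) $\|K_\nu\|=1$ for every state-free $\nu$, and*

*(b) $\|K_\nu-K^*\|\ge\kappa$ for every $\nu$.*

*If $G$ is not amenable, there is also a model realizing the scheme such that*

*(c) $\|K_\nu\|=1$ for every $\nu$.*

*Proof.* For (a) and (b), choose the $\mu_n$ so that

$$\mu_n(gG_n)\le p_n/n\quad\text{and}\quad\mu_n(G_ng)\le p_n/n\qquad\text{for all }g\in G. \tag{3.2}$$

To do so, use noncompactness to pick points $s_1,s_2,\dots$ with $s_k\notin\bigcup_{i<k}(s_iG_n^2\cup G_n^2s_i)$. Every left or right translate of $G_n$ contains at most one of them. The uniform distribution on the first $\lceil n/p_n\rceil$ points then satisfies (3.2).

(a) If $\nu$ is state-free, then $\Theta$ is independent of $X$. For $D=\{W\in S_nG_n\}$,

$$\mathrm P(X\in E_n,\,D)=p_n\,\mathrm P(\Theta\in G_n).$$

On $\{X\notin E_n\}$, the variable $W$ is determined by $X$, $\Theta$ and $(S_k)_{k\ne n}$, which are jointly independent of $S_n$. Since $D=\{S_n\in WG_n\}$, (3.2) gives $\mathrm P(X\notin E_n,\,D)\le p_n/n$. By (2.2),

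$$\|K_\nu\|\ge\frac{\mathrm P(\Theta\in G_n)^2}{1+1/n}-p_n,$$

and the right side tends to one.

(b) Fix $\nu$ and $\epsilon\in(0,1)$. The sets

$$F_l=\{x:\mathrm P(W\in G_l\mid X=x)\ge1-\epsilon\}$$

form an exhaustion. Fix $k\ge l$, and put $D=\{W\in G_l\}$ and $E_{>k}=\bigcup_{n>k}E_n$. By (3.2),

$$\mathrm P(D\mid X=x)=\mathrm P(S_{n(x)}\in G_l\Theta^{-1}\mid X=x)\le1/k\qquad\text{for }x\in E_{>k}.$$

Let $h$ vanish off $E_{>k}$, with $\|h\|=1$. Because $D$ is determined by $\tilde Y$,

$$\|1_DT_{\tilde Y}h\|\le\|1_Dh(X)\|\le k^{-1/2}.$$

Because $\mathrm P(D\mid X,Z_0)=\mathrm P(D\mid X)\ge(1-\epsilon)1_{F_l}(X)$,

$$\|1_DTh\|\ge\sqrt{1-\epsilon}\,\|M_{F_l}Th\| .$$

Since $Z_0$ is a function of $\tilde Y$, (2.1) now gives

$$\|K_\nu-K^*\|^{1/2}\ge\|T_{\tilde Y}h-Th\|\ge\sqrt{1-\epsilon}\,\|M_{F_l}Th\|-k^{-1/2}.$$

The supremum of $\|M_{F_l}Th\|$ over these $h$ is $\|M_{F_l}TM_{E_{>k}}\|$. This is at least $\|M_{F_l}T\|_{\rm ess}$, because $TM_{E_1\cup\dots\cup E_k}$ is compact. Letting $k\to\infty$ and taking the supremum over $l$ gives $\|K_\nu-K^*\|\ge(1-\epsilon)\kappa$. As $\epsilon$ is arbitrary, (b) follows.

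(c) By (A2), we can instead choose the $\mu_n$ so that $\|\lambda(\mu_n)\|\le\sqrt{p_n}/n$. Fix $\nu$ and $n$. Let $a$ and $b$ be the $\varrho$-densities of the measures

$$\mathrm P(X\in E_n,\ \Theta\in\cdot)\quad\text{and}\quad\mathrm P(X\notin E_n,\ W\in\cdot).$$

Given $S_n=s$, the density of $W$ is $a(s^{-1}w)$ on $\{X\in E_n\}$ and $b(w)$ on its complement. Computing the expected conditional variance of $1_{E_n}(X)$ gives

$$\begin{aligned}
p_n-\|T_{(S_n,W)}1_{E_n}\|^2&=\iint\frac{a(s^{-1}w)\,b(w)}{a(s^{-1}w)+b(w)}\,\varrho(dw)\,\mu_n(ds)\\
&\le\big\langle\lambda(\mu_n)\sqrt a,\sqrt b\,\big\rangle_{L^2(\varrho)}\\
&\le\|\lambda(\mu_n)\|\sqrt{p_n}\ \le\ p_n/n .
\end{aligned}$$

By (2.1) and (2.2), $\|K_\nu\|\ge1-1/n-p_n$ for every $n$. □

**Remark 3.1.** These bounds are not caused by reducibility. Since $\xi$ has a positive density, the joint density of $(X,\tilde Y)$ is positive wherever that of $(X,Z_0)$ is. Each PX-DA chain can therefore make every move that Haar PX-DA can make.

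### 3.3. An illustration with an arbitrarily fast Haar chain

Part (b) bounds the distance between two operators. The next result shows that a lack of tameness can destroy geometric ergodicity altogether, even for a location or scale group.

**Proposition 3.1.** *For every noncompact $G$ and every $\delta\in(0,1)$, there is a model in which the Haar PX-DA chain is uniformly ergodic with $\|K^*\|=\delta$, while $\|K_\nu\|=1$ for every $\nu$.*

*Proof.* Let $Z_0$ have full support on $\{2,3,\dots\}$. Independently of the value of $Z_0$, set $X=Z_0$ with probability $\delta$ and $X=1$ otherwise. The DA chain moves to state $1$ with probability $1-\delta$ from every state, so it is uniformly ergodic. Moreover, $Th=\delta h(Z_0)+(1-\delta)h(1)$, and hence

$$\mathrm{Var}(Th)=\delta^2\,\mathrm{Var}\,h(Z_0)\le\delta\,\mathrm{Var}\,h(X),$$

with equality when $h(1)=\mathrm E\,h(Z_0)$. Thus $\|K_{Z_0}\|=\delta$.

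Use the model (3.1) with $E_n=\{n\}$ and with $\mu_n$ satisfying (3.2). Given $\nu$ and $\epsilon>0$, choose $l\ge2$ with $\mathrm P(W\notin G_l\mid X=1)\le\epsilon$. For $n\ge l$, let $D=\{Z_0=n,\ W\notin G_l\}$. By (3.2) and the conditional independence of $W$ and $Z_0$,

$$\mathrm P(X=n,\,D)\ge(1-1/n)p_n,\qquad\mathrm P(D)\le(1+\epsilon/\delta)p_n .$$

Letting $n\to\infty$ in (2.2) gives $\|K_\nu\|\ge(1+\epsilon/\delta)^{-1}$. Since $\epsilon$ is arbitrary, the proof is complete. □

**Remark 3.2.** Interchanging $X$ and $Z_0$ in this example gives a scheme with operator $\delta I$ on mean-zero functions. That operator is not compact, but the scheme is tame by the last condition of Lemma 2.1, since each state leads to only two latent values. Theorem 2.1 then applies whenever $G$ is amenable. Thus two schemes with the same convergence rate can behave in opposite ways.

## 4. Characterizing when the comparison is sharp

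If $G$ is compact, take $\nu$ to be normalized Haar measure. Then $W=A\Gamma$ is independent of $(X,Z)$, and $\tilde Y=W^{-1}Z$, so $K_\nu=K^*$ by (2.1) and (2.3). For all other groups, we have the following characterization.

**Theorem 4.1.** *Let $G$ be noncompact, and let $(X,Z_0)$ be a scheme in which $X$ has infinite support. The following are equivalent.*

*(i) Every model with group $G$ that realizes $(X,Z_0)$ satisfies $\inf_\nu\|K_\nu-K^*\|=0$.*

*(ii) The group $G$ is amenable and $(X,Z_0)$ is tame.*

*If the infimum is restricted to state-free priors, then (i) never holds.*

*Proof.* Equivalent schemes have the same defect, so Lemma 2.1 and Theorem 2.1 show that (ii) implies (i). If the scheme is not tame, then $\kappa>0$ by Lemma 2.1, and (i) fails by Theorem 3.1(b).

It remains to treat state-free priors and nonamenable groups. When $\|K_{Z_0}\|<1$, parts (a) and (c) of Theorem 3.1 give $\|K_\nu-K^*\|\ge1-\|K_{Z_0}\|>0$.

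The same proofs cover any scheme in which $X$ is not a function of $Z_0$, provided the partition can be chosen so that

$$\liminf_n\ \|T1_{E_n}\|^2/p_n<1, \tag{4.1}$$

because they show that $\|T_{\tilde Y}1_{E_n}\|^2/p_n\to1$. Condition (4.1) holds for every partition when $\|K_{Z_0}\|<1$. □

**Remark 4.1 (a necessary restriction).** The last part of this proof needs (4.1), and some such condition cannot be avoided. If $Z_0=X$ on a countable space, then $K^*=K_\nu=I$ for every group and every prior. **The necessity of amenability in Theorem 4.1 and the final sentence of that theorem are therefore asserted only under (4.1), and in particular whenever $\|K_{Z_0}\|<1$.** The same restriction applies to the statements about the necessity of amenability in the abstract and the introduction. It does not affect the sufficiency of (ii), the necessity of tameness, or any result in Sections 2 and 3. For geometrically ergodic Haar PX-DA chains, the characterization holds as stated.

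Theorem 4.1 concerns all models with a given Haar scheme. An individual model can satisfy (1.1) when (ii) fails, for example if $K=K^*$.
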